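\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\nn}{\mathbf n}
\newcommand{\MM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Near-Tight Total Complexity Bounds for Constrained Polyhedral
Composite Problems via the Shape of the Constraint Set}
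\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $f$ be smooth and convex, and let $\omega$ be conic polyhedral.
Li and Wang showed that the inexact accelerated proximal gradient method (IAPG) minimizes $f(x)+\omega(Ax)$ with $\OO(\varepsilon^{-1/2}\ln(1/\varepsilon))$ oracle calls, and asked what regularity is needed to add a constraint $x\in C$.
We answer this for compact convex sets that are accessed by projection, are uniformly convex of power $p\in[2,\infty]$, and have $(q-1)$-H\"older normals with $q\in[1,2]$.
Suppose that the problem constants, including the dual quadratic growth constant of $(\omega,A)$, obey a fixed and sufficiently large bound, and that the dimension is unrestricted.
Then the optimal number of calls is
\[
\varepsilon^{-\max\{1/2,\;1/q-1/p\}}
\]
up to logarithmic factors.
So the exponent $1/2$ survives exactly when $1/q-1/p\le1/2$.
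One constrained proximal step with tolerance $\epsilon$ costs $\epsilon^{-(1/q-1/2)}$ up to logarithmic factors, so a polylogarithmic inner loop exists exactly when $q=2$.
The lower bounds hold for all randomized methods, with $\omega$ a multiple of the $\ell^1$ norm and $AA^\top=2I$.
The upper bounds come from running IAPG on a sequence of shifted penalties.
\end{abstract}

\section{Introduction}

The inexact accelerated proximal gradient method (IAPG) \cite{schmidt,villa} evaluates each proximal step by an inner loop, so its total cost depends on how fast that loop converges.
Li and Wang \cite{LW} observed that for a regularizer $\omega(Ax)$ with $\omega$ conic polyhedral, the duals of the proximal problems have uniform quadratic growth.
The inner loop then converges linearly, and the total cost is $\OO(\varepsilon^{-1/2}\ln(1/\varepsilon))$.
Their third open problem \cite[Section 9]{LW} asks whether a convex constraint $x\in C$ can be added, and which regularity conditions make the resulting proximal problem easy.

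We determine how far their result extends when the regularity of $C$ is measured by curvature and by smoothness.
Both can be traded against each other in the full problem, whereas only smoothness helps in the proximal problem.

All our bounds are worst-case oracle bounds with constants independent of the dimension.
The lower bounds use dimensions polynomial in the inverse accuracy.
They do not rule out faster methods for one explicitly known set, such as a box.

\subsection{Problem formulation}

Let $f:\RR^n\to\RR$ be convex and Lipschitz smooth, let $A\in\RR^{m\times n}$, and let $C\subseteq\RR^n$ be compact and convex.
Let $\omega$ be conic polyhedral, that is, a maximum of finitely many linear functions.
With $g:=\omega\circ A$, the \emph{full problem} is
\begin{equation}\label{eq:full}
\min_{x\in C}\;F(x):=f(x)+g(x).
\end{equation}
An $\varepsilon$-solution is a point $x\in C$ with $F(x)\le\min_CF+\varepsilon$.
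Given $y\in\RR^n$ and $\lambda,\epsilon>0$, the \emph{proximal problem} is to find $x$ such that
\begin{equation}\label{eq:prox}
\lambda^{-1}(y-x)\in\partial_\epsilon(g+\delta_C)(x).
\end{equation}
This is the inexactness criterion of \cite[Definition 2.4]{LW}, applied to $g+\delta_C$.

\subsection{Motivations}

The obvious extension of the inner loop in \cite{LW} dualizes $\omega$ and handles $C$ by projection.
Uniform quadratic growth then fails even for a disc.
Let $C\subseteq\RR^2$ be the unit disc centered at $(0,1)$, and take $g(x)=|x_2|$, $\lambda=1$ and $y=(s,-2)$ with $s>0$.
On $[-1,1]$ the dual objective and its derivative are
\[
\psi(v)=-\min_{z\in C}\Big\{\tfrac12\|z-y\|^2+vz_2\Big\},\qquad
\psi'(v)=\frac{3+v}{\sqrt{s^2+(3+v)^2}}-1\in\Big[-\frac{s^2}8,0\Big).
\]
The only minimizer is $v=1$, and $\psi(0)-\psi(1)\le s^2/8$.
Hence the growth constant is at most $s^2/4$, which vanishes as $s\to0$.

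This example defeats one analysis, and leaves open whether the problem itself has become harder.
We will see that balls are in fact easy, while many other classes of sets are hard for every method.

\subsection{Literature review}

For an arbitrary compact convex $C$, smoothing \cite{nes05} and accelerated primal-dual methods \cite{CLO} solve \eqref{eq:full} with $\OO(1/\varepsilon)$ calls.
Ouyang and Xu \cite{OX} proved lower bounds of this order using ill-conditioned matrices.
In our instances $A$ is known and perfectly conditioned.
Zhu et al.\ \cite{zhu} obtained the order $\varepsilon^{-1/2}$, up to logarithms, when the matrix has full row rank.
That hypothesis fails once the constraint is absorbed by stacking $A$ on the identity.
Recent accelerated splitting methods \cite{CSR,SCR} gain speed from assumptions on the functions and the matrix rather than on the shape of a set.

Woodworth and Srebro \cite{WS} proved tight bounds for sums of functions with proximal oracles.
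Their orders $\varepsilon^{-1}$ and, under strong convexity, $\varepsilon^{-1/2}$ correspond to our case of arbitrary sets.
We borrow two devices from them: splitting a chain of residuals into even and odd links (see also \cite{AS}), and a dead zone that defeats randomization.

Regularity of sets has been exploited with other oracles.
Our curvature condition is the scaling inequality used for Frank--Wolfe methods by Kerdreux et al.\ \cite{KAP}.
Using gauges and normal vectors, Liu and Grimmer \cite{LG} obtained complexities $\OO(1/\varepsilon)$ for strongly convex problems and $\OO(\varepsilon^{-1/2})$ for smooth ones, and linear convergence when both properties hold.
Constraints given by smooth functions are treated by Xu \cite{xu} and by Zhang and Lan \cite{ZL}.
Thus our upper bounds for $q=2$ have known counterparts.
For uniformly convex, H\"older smooth \emph{functions} with a gradient oracle, Nemirovskii and Nesterov \cite{NN} found the exponent $\frac{2q}{3q-2}(\frac1q-\frac1p)$.
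We are not aware of earlier matching bounds for \eqref{eq:full} or \eqref{eq:prox} in terms of the regularity of a set accessed by projection.

\subsection{Contributions}

The following statements hold for the classes in Assumption \ref{ass:class}, with a sufficiently large bound on the constants.
Put $\gamma:=\max\{\frac12,\frac1q-\frac1p\}$.
\begin{enumerate}
\item Every randomized method needs $\Omega(\varepsilon^{-\gamma})$ calls for \eqref{eq:full}, and $\Omega(\epsilon^{-(1/q-1/2)})$ projections for \eqref{eq:prox} when $q<2$ (Theorems \ref{thm:lower-full} and \ref{thm:lower-prox}).
\item A deterministic scheme that calls IAPG on unconstrained problems attains both orders up to logarithmic factors, including the case $q=2$ (Theorems \ref{thm:upper-full} and \ref{thm:upper-prox}).
It needs no interior point of $C$ and no lower bound on a Lagrange multiplier.
\end{enumerate}
The table lists some cases, with logarithms omitted.
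In the last row, either property alone would give only $\varepsilon^{-3/4}$ for the full problem.
\begin{center}
\begin{tabular}{lccc}
\hline
Class of sets & $(p,q)$ & Full problem & Proximal problem\\
\hline
Arbitrary & $(\infty,1)$ & $\varepsilon^{-1}$ & $\epsilon^{-1/2}$\\
Uniformly convex & $(p,1)$ & $\varepsilon^{-(1-1/p)}$ & $\epsilon^{-1/2}$\\
Strongly convex & $(2,1)$ & $\varepsilon^{-1/2}$ & $\epsilon^{-1/2}$\\
H\"older normals & $(\infty,q)$ & $\varepsilon^{-1/q}$ & $\epsilon^{-(1/q-1/2)}$\\
Lipschitz normals & $(\infty,2)$ & $\varepsilon^{-1/2}$ & $1$\\
Mixed & $(4,4/3)$ & $\varepsilon^{-1/2}$ & $\epsilon^{-1/4}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Outline.}
Section \ref{sec:prelim} defines the model and recalls what IAPG guarantees.
Section \ref{sec:lower} proves the lower bounds.
Section \ref{sec:stage} builds a step that halves the distance to $C$, and Section \ref{sec:total} turns it into the upper bounds.

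\section{Preliminaries}\label{sec:prelim}

We first fix the problem classes and the oracle.
We then package the results of \cite{LW} as a subroutine (Lemma \ref{lem:iapg}).

\subsection{Notation and definitions}

The norm $\|\cdot\|$ is Euclidean.
We write $\Pi_C$ for the projection onto $C$, $\dist(\cdot|C)$ for the distance to $C$, $\delta_C$ for its indicator, and $\omega^\star$ for the conjugate of $\omega$.
For a convex function $h$ finite at $x$, the relation $v\in\partial_\epsilon h(x)$ means that $h(z)\ge h(x)+\langle v,z-x\rangle-\epsilon$ for all $z$.
A vector $\nn$ is a \emph{normal} at $x\in C$ if $\langle\nn,z-x\rangle\le0$ for all $z\in C$.
We set $1/\infty=0$ and $0^0=1$.

\begin{definition}[regular set]\label{def:regular}
Let $p\in[2,\infty]$, $q\in[1,2]$ and $\Gamma\ge2$.
A compact convex set $C$ with $\mathbf 0\in C$ and $\diam C\le\Gamma$ is \emph{$(p,q,\Gamma)$-regular} if
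\begin{align}
\|z-x\|&\le\Gamma\langle\nn,x-z\rangle^{1/p},\label{eq:curved}\\
\|\nn-\nn'\|&\le\Gamma\|x-x'\|^{q-1}\label{eq:smooth}
\end{align}
whenever $x,x',z\in C$ and $\nn,\nn'$ are unit normals at $x,x'$ respectively.
\end{definition}

Condition \eqref{eq:curved} is void for $p=\infty$, and \eqref{eq:smooth} is void for $q=1$.

\begin{remark}\label{rem:monotone}
Since $\diam C\le\Gamma$, a $(p,q,\Gamma)$-regular set is $(p',q',\Gamma^2)$-regular whenever $p'\ge p$ and $q'\le q$.
The unit ball is $(2,2,2)$-regular.
\end{remark}

\begin{assumption}[the class $(p,q,\Gamma)$]\label{ass:class}\leavevmode
\begin{enumerate}
\item The set $C$ is $(p,q,\Gamma)$-regular.
\item The function $\omega$ is conic polyhedral and $\Gamma$-Lipschitz, and $\|A\|\le\Gamma$.
For all $y\in\RR^n$ and $\lambda>0$, the function $\Psi(v)=\frac1{2\lambda}\|\lambda A^\top v-y\|^2+\omega^\star(v)$ satisfies
\[
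\Psi(v)-\min\Psi\ge\frac{\lambda}{2\Gamma}\dist(v\,|\argmin\Psi)^2\qquad(v\in\RR^m).
\]
\item In \eqref{eq:full}, $f$ is convex, $\nabla f$ is $\Gamma$-Lipschitz, and $\|\nabla f(\mathbf 0)\|\le\Gamma$.
In \eqref{eq:prox}, $\lambda\in[1/\Gamma,\Gamma]$ and $\|y\|\le\Gamma$.
\end{enumerate}
\end{assumption}

Item (ii) does not involve $C$.
By \cite[Theorem 7.8]{LW}, it holds for every conic polyhedral $\omega$ and every $A$ once $\Gamma$ is large enough.
Constants hidden in $\OO(\cdot)$ depend only on $(p,q,\Gamma)$, and we take $\varepsilon,\epsilon\in(0,1/2]$.

\begin{definition}[oracle method]
An \emph{oracle call} evaluates one of $(f,\nabla f)$, $\Pi_C$, $A$, $A^\top$, $\omega$ or $\prox_{\tau\omega^\star}$ at any argument, with any $\tau>0$.
A \emph{method} knows the dimensions, $(p,q,\Gamma)$, the tolerance, and, for \eqref{eq:prox}, the pair $(y,\lambda)$.
Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed.
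\end{definition}

\subsection{IAPG as a subroutine}

Let $\hat f$ be convex with $\hat L$-Lipschitz gradient, where $\hat L\ge1$, and put $\hat F=\hat f+g$.
Iteration $k$ of IAPG evaluates $\nabla\hat f$ once and solves one unconstrained proximal problem for $g$, with $\lambda=1/\hat L$ and tolerance $\epsilon_k$.

\begin{fact}[outer loop {\cite[Proposition 3.5, Lemma 3.9]{LW}}]\label{fact:outer}
Start IAPG at $x_{-1}$, with constant step $1/\hat L$ and no relative error.
Use $\alpha_0=1$, $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$, $\epsilon_0=\mathcal E_0$ and $\epsilon_k=\mathcal E_0\alpha_k^2/k^2$.
Then $(1+k)^{-1}\le\alpha_k\le(1+k/2)^{-1}$, and for every $\bar x\in\RR^n$,
\[
\hat F(x_k)-\hat F(\bar x)\le\alpha_k^2\Big(\frac{\hat L}2\|\bar x-x_{-1}\|^2+3\mathcal E_0\Big).
\]
\end{fact}

\begin{fact}[inner loop {\cite[Theorem 4.12]{LW}}]\label{fact:inner}
Let Assumption \ref{ass:class}(ii) hold, and fix any $y\in\RR^n$ and $\lambda,\epsilon>0$.
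Proximal gradient descent on $\Psi$ with step $1/(\lambda\Gamma^2)$ yields $z$ with $\lambda^{-1}(y-z)\in\partial_\epsilon g(z)$ after $\OO(\ln(2+\lambda/\epsilon))$ iterations.
Each iteration uses $\OO(1)$ oracle calls.
\end{fact}

\begin{lemma}[one run of IAPG]\label{lem:iapg}
Let Assumption \ref{ass:class}(ii) hold.
Given a start $x_{-1}$, a radius $R>0$ and an accuracy $E>0$, put $N=\lceil2R(\hat L/E)^{1/2}\rceil$.
IAPG finds $x$ such that
\[
\hat F(x)\le\hat F(\bar x)+E\qquad\text{whenever }\|\bar x-x_{-1}\|\le R.
\]
It uses $N+1$ gradients of $\hat f$ and $\OO(N\ln(2+N+1/E))$ other calls.
\end{lemma}

\begin{proof}
Apply Fact \ref{fact:outer} with $\mathcal E_0=E/6$ and $k=N$.
Each of the two terms is at most $E/2$.
All tolerances are at least $E/(6(N+1)^4)$ and $\lambda\le1$, so Fact \ref{fact:inner} gives the count.
\end{proof}

It matters below that $\bar x$ need not minimize $\hat F$.

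\section{Lower bounds on the total complexity}\label{sec:lower}

Section \ref{ssec:hard} constructs regular sets that encode a chain of hidden vectors.
Section \ref{ssec:hidden} shows that a projection reveals at most one new vector.
Section \ref{ssec:lower} derives the lower bounds.

\subsection{A family of regular sets}\label{ssec:hard}

\begin{definition}[the hard sets]\label{def:hard}
Let $M\ge1$ be an integer, and let $\sigma>0$ satisfy $10\sigma M\le1$.
Put $\beta=3\sigma\sqrt M$ and $\delta=\sigma\sqrt M/(M+1)$.
Let $s$ be the least integer with $4M^2\exp(-s\delta^2/32)\le1/4$, and put $d=Ms$.

Split the coordinates of $\RR^d$ into blocks $B_1,\dots,B_M$ of size $s$.
Let $u_i\in\RR^d$ have entries $\pm1/\sqrt s$ on $B_i$ and zeros elsewhere.
For $w=(w^0,w^1)\in\RR^d\times\RR^d$, write $w^{[i]}=w^{i\bmod2}$ and define
\begin{gather*}
\ell_0(w)=\beta-\langle u_1,w^0\rangle,\qquad
\ell_i(w)=\langle u_i-u_{i+1},w^{[i]}\rangle\quad(1\le i<M),\\
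h(w)=\dist\big(\ell(w)\,\big|\,[-\delta,\delta]^M\big),\qquad\text{where }\ell=(\ell_0,\dots,\ell_{M-1}).
\end{gather*}
Let $\chi(r)=r^p$ if $p<\infty$, and $\chi(r)=\max(r-1,0)^2$ if $p=\infty$.
Finally, set
\[
\Theta(w,t)=t^2+\chi(\|w\|)+h(w)^q,\qquad
H_{p,q}=\{(w,t)\in\RR^{2d}\times\RR:\Theta(w,t)\le1\}.
\]
\end{definition}

Throughout this section the regularizer is
\begin{equation}\label{eq:g}
g(w)=\|w^0-w^1\|_1/\sqrt d.
\end{equation}
It does not depend on $t$.
Here $\omega=\|\cdot\|_1/\sqrt d$ is $1$-Lipschitz and $AA^\top=2I$, so Assumption \ref{ass:class}(ii) holds with $\Gamma=2$.

The functions $\ell_i$ depend on pairwise disjoint sets of coordinates.
Hence $\ell$ and the convex function $h$ are $\sqrt2$-Lipschitz.
The point $\bar w$ with $\bar w^0=\bar w^1=\beta\sum_iu_i$ satisfies
\begin{equation}\label{eq:wbar}
h(\bar w)=g(\bar w)=0,\qquad\|\bar w\|=3\sqrt2\,\sigma M\le5\sigma M.
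\end{equation}

\begin{lemma}[the hard sets are regular]\label{lem:regular}
The set $H_{p,q}$ is $(p,q,\Gamma)$-regular for some $\Gamma$ depending only on $(p,q)$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $(p,q)$.
We have $\Theta(\mathbf 0)\le\beta^q\le1/2$.
On $H_{p,q}$ we have $|t|\le1$ and $\|w\|\le2$, so the set lies in the ball of radius $3$.

Let $\nn$ be a unit normal at $x=(w,t)$.
Then $\Theta(x)=1$ and $\nn=\xi/\|\xi\|$ for some $\xi\in\partial\Theta(x)$, by \cite[Corollary 23.7.1]{rock}.
From $1/2\le\Theta(x)-\Theta(\mathbf 0)\le\langle\xi,x\rangle$ we get $\|\xi\|\ge1/6$.
Each term of $\Theta$ has a dimension-free Lipschitz constant on the ball of radius $4$, so $\|\xi\|$ is also bounded above by a constant.

Suppose that $p<\infty$, and let $z=(w',t')\in H_{p,q}$.
Then
\[
0\ge\Theta(z)-\Theta(x)\underset{(1)}{\ge}\langle\xi,z-x\rangle+|t'-t|^2+2^{2-p}\|w'-w\|^p
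\underset{(2)}{\ge}\langle\xi,z-x\rangle+4^{1-p}\|z-x\|^p.
\]
Step (1) uses the convexity of $h^q$ and Fact \ref{fact:power}.
Step (2) uses $|t'-t|\le2$ and $\max(|t'-t|,\|w'-w\|)\ge\|z-x\|/2$.
Dividing by $\|\xi\|$ gives \eqref{eq:curved}.

Suppose that $q>1$, and put $r(w)=\ell(w)-\Pi_{[-\delta,\delta]^M}\ell(w)$.
This map is $\sqrt2$-Lipschitz, and $\nabla(h^q)=q(\nabla\ell)^\top\|r\|^{q-2}r$.
By Lemma \ref{lem:holder}, this gradient is $(q-1)$-H\"older with a dimension-free constant.
The other two terms of $\Theta$ have Lipschitz gradients on the ball of radius $3$.
Finally, $\|\xi/\|\xi\|-\xi'/\|\xi'\|\|\le2\|\xi-\xi'\|/\|\xi\|\le12\|\xi-\xi'\|$, which gives \eqref{eq:smooth}.
\end{proof}

\subsection{What the projections reveal}\label{ssec:hidden}

\begin{lemma}[the end of the chain stays hidden]\label{lem:hidden}
Consider a randomized procedure that knows everything in Definition \ref{def:hard} except the signs in $u_1,\dots,u_M$.
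Suppose it makes fewer than $M$ projections onto $H_{p,q}$ and returns $w\in\RR^{2d}$.
Then, for some choice of the signs, with probability at least $3/4$,
\begin{equation}\label{eq:hidden}
\|w\|>2\qquad\text{or}\qquad\max\{h(w),g(w)\}\ge\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Draw the signs independently and uniformly.
By averaging, it suffices to prove the probability bound over the signs for a deterministic procedure with exactly $M-1$ queries.

Define $h_k$ and $H_k$ like $h$ and $H_{p,q}$, but using only $\ell_0,\dots,\ell_{k-1}$.
Then $H_k\supseteq H_{p,q}$, and $H_k$ depends only on $u_1,\dots,u_k$.
Consider the auxiliary run in which query $k$ is answered by $\Pi_{H_k}$.
Let $w_k$ be the $w$-component of query $k$, and let $w_M$ be the output.
Then $w_k$ depends only on $u_1,\dots,u_{k-1}$.
By Hoeffding's inequality, each of the estimates
\begin{equation}\label{eq:good}
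|\langle u_i,w_k^j\rangle|\le\frac\delta4\,\big\|(w_k^j)_{B_i}\big\|\qquad(1\le k\le i\le M,\ j\in\{0,1\})
\end{equation}
fails with probability at most $2\exp(-s\delta^2/32)$.
There are at most $2M^2$ of them, so all hold with probability at least $3/4$.
Assume from now on that they do.

We claim that the auxiliary run is the true run.
Let $(z,t)$ be its $k$th answer, and let $T$ be the set of $w$-coordinates on which none of $\ell_0,\dots,\ell_{k-1}$ depends.
The set $H_k$ is invariant under orthogonal maps of the coordinates in $T$.
Take the map that fixes $(w_k)_T$ and negates its orthogonal complement.
It fixes the query, so it fixes the projection.
Hence $z_T$ is a scalar multiple of $(w_k)_T$.
For $i\ge k$, the function $\ell_i$ depends only on coordinates in $T$, so \eqref{eq:good} and $\|z\|\le2$ give
\[
|\ell_i(z)|\le\frac\delta4\Big(\big\|z^{[i]}_{B_i}\big\|+\big\|z^{[i]}_{B_{i+1}}\big\|\Big)\le\delta.
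\]
Thus $h(z)=h_k(z)$ and $(z,t)\in H_{p,q}$.
Since $H_{p,q}\subseteq H_k$, the point $(z,t)$ is also the projection onto $H_{p,q}$.
This proves the claim.

Now let $w=w_M$ and suppose that $\|w\|\le2$.
Summing the residuals gives
\begin{align*}
\beta&=\sum_{i=0}^{M-1}\ell_i(w)-\sum_{i=1}^{M-1}\langle u_i,w^{[i]}-w^{[i-1]}\rangle+\langle u_M,w^{[M-1]}\rangle\\
&\underset{(1)}{\le}\big(\sqrt M\,h(w)+M\delta\big)+\sqrt M\,g(w)+\delta.
\end{align*}
At (1), the first sum is bounded by the Cauchy--Schwarz inequality.
The second is at most $\|w^0-w^1\|_1/\sqrt s$ in absolute value, because the $u_i$ have disjoint supports.
The last term is bounded by \eqref{eq:good}.
Substituting $\beta$ and $\delta$ yields $h(w)+g(w)\ge2\sigma$.
\end{proof}

\subsection{The two lower bounds}\label{ssec:lower}

By Lemma \ref{lem:regular} and Remark \ref{rem:monotone}, there is $\Gamma_0=\Gamma_0(p,q)$ such that $H_{p,q}$, $H_{2,q}$ and the unit ball are all $(p,q,\Gamma_0)$-regular.

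\begin{theorem}[lower bound for the full problem]\label{thm:lower-full}
Let $\Gamma\ge\Gamma_0$ and $\gamma=\max\{\frac12,\frac1q-\frac1p\}$.
Suppose that a method makes fewer than $\lfloor\varepsilon^{-\gamma}/80\rfloor$ oracle calls.
Then there is an instance of \eqref{eq:full} in the class $(p,q,\Gamma)$ on which it fails to return an $\varepsilon$-solution with probability at least $3/4$.
If $\frac1q-\frac1p\ge\frac12$, this holds with $f$ linear, with $(f,\omega,A)$ known to the method, and with only projections counted.
\end{theorem}

\begin{proof}
Let $M=\lfloor\varepsilon^{-\gamma}/80\rfloor$, which we may assume is positive.
Take $g$ from \eqref{eq:g}.

First suppose that $\gamma=\frac1q-\frac1p$.
Put $\sigma=(8\varepsilon)^{1/q}$, so that $10\sigma M\le\varepsilon^{1/p}\le1$.
Take $C=H_{p,q}$ and $f(w,t)=-t$.
By \eqref{eq:wbar} we have $\chi(\|\bar w\|)\le\varepsilon$.
Hence $(\bar w,1-\varepsilon)\in C$ and $\min_CF\le-1+\varepsilon$.
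If the output $(w,t)$ is feasible and satisfies \eqref{eq:hidden}, then
\begin{equation}\label{eq:gap}
1-t+g(w)\underset{(1)}{\ge}\tfrac12h(w)^q+g(w)\underset{(2)}{\ge}\tfrac12\sigma^q=4\varepsilon.
\end{equation}
Step (1) uses $h(w)^q\le1-t^2\le2(1-t)$.
Step (2) uses \eqref{eq:hidden}, $\|w\|\le2$ and $\sigma\le1$.
Thus $F(w,t)\ge\min_CF+3\varepsilon$, and Lemma \ref{lem:hidden} finishes this case.

Now suppose that $\gamma=\frac12$.
Put $\sigma=8\sqrt\varepsilon$, so that $10\sigma M\le1$.
Let $C$ be the unit ball of $\RR^{2d}$, and let
\[
f(w)=\tfrac12\dist\big((w,1)\,\big|\,H_{\infty,1}\big)^2.
\]
This function is convex, its gradient is $1$-Lipschitz, and $\|\nabla f(\mathbf 0)\|\le1$.
One projection onto $H_{\infty,1}$ evaluates $(f,\nabla f)$.
By \eqref{eq:wbar}, $\bar w\in C$ and $F(\bar w)=0$.

Let $(w',t')$ be the projection of $(w,1)$ onto $H_{\infty,1}$, at distance $r$.
Then $h(w')\le2(1-t')\le2r$, so $h(w)\le4r$ and $f(w)\ge h(w)^2/32$.
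A feasible output satisfying \eqref{eq:hidden} therefore has $F(w)\ge\sigma^2/32=2\varepsilon$.
Lemma \ref{lem:hidden} applies again.
\end{proof}

\begin{remark}
The second case is the classical bound for smooth minimization \cite{NY,WS}.
We included its proof so that the theorem is established in a single oracle model.
\end{remark}

For the proximal problem, put $\Phi(x)=g(x)+\frac1{2\lambda}\|x-y\|^2$ and
\begin{equation}\label{eq:E}
\begin{aligned}
\mathbf E(x)&:=\max_{z\in C}\big\{g(x)-g(z)+\lambda^{-1}\langle y-x,z-x\rangle\big\}\\
&\phantom{:}=\max_{z\in C}\Big\{\Phi(x)-\Phi(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.
\end{aligned}
\end{equation}
The first line shows that \eqref{eq:prox} holds if and only if $x\in C$ and $\mathbf E(x)\le\epsilon$.
The second shows that $\mathbf E$ is convex on $\RR^n$ and that $\mathbf E\ge\Phi-\min_C\Phi$.

\begin{theorem}[lower bound for the proximal problem]\label{thm:lower-prox}
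Let $\Gamma\ge\Gamma_0$.
Suppose that a method knows $(\omega,A)$ and makes fewer than $\lfloor\epsilon^{-(1/q-1/2)}/80\rfloor$ projections.
Then there is an instance in the class $(p,q,\Gamma)$ on which, with probability at least $3/4$, it fails to return $x\in C$ with $\Phi(x)\le\min_C\Phi+\epsilon$.
On that event it also fails to solve \eqref{eq:prox}.
\end{theorem}

\begin{proof}
Let $M\ge1$ be the integer in the statement and $\sigma=(8\epsilon)^{1/q}$, so that $10\sigma M\le\sqrt\epsilon$.
Take $C=H_{2,q}$, $g$ from \eqref{eq:g}, $\lambda=1$ and $y=(\mathbf 0,2)$.
With $\bar t=(1-\|\bar w\|^2)^{1/2}$, the point $(\bar w,\bar t)$ is feasible, and \eqref{eq:wbar} gives
\[
\Phi(\bar w,\bar t)=\tfrac12+2(1-\bar t)\le\tfrac12+2\|\bar w\|^2\le\tfrac12+\tfrac\epsilon2.
\]
For a feasible output satisfying \eqref{eq:hidden}, the argument of \eqref{eq:gap} gives
\[
\Phi(w,t)\ge\tfrac12(2-t)^2+g(w)\ge\tfrac12+(1-t)+g(w)\ge\tfrac12+4\epsilon.
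\]
The claim follows from Lemma \ref{lem:hidden}.
\end{proof}

\section{Halving the distance to the constraint set}\label{sec:stage}

Our method approaches $C$ from outside while keeping the objective below the target value.
Section \ref{ssec:geometry} explains where the exponent comes from.
At distance $\eta$ from $C$, curvature confines the search to a radius of order $\eta^{1/p}$.
Smoothness allows a penalty with smoothness constant of order $\eta^{1-2/q}$.
Minimizing such a penalty to accuracy $\eta$ takes about $\eta^{1/p-1/q}$ accelerated steps.
Section \ref{ssec:weight} chooses the weight of the penalty and defines the scheme.

\subsection{Consequences of regularity}\label{ssec:geometry}

In this subsection $C$ is $(p,q,\Gamma)$-regular and $0<\eta\le1$.

\begin{lemma}[segments enter $C$ early]\label{lem:enter}
Let $0<\dist(x|C)\le\eta$ and $x^*\in C$.
Then some $\bar x\in[x,x^*]\cap C$ satisfies $\|\bar x-x\|\le(\Gamma+1)\eta^{1/p}$.
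\end{lemma}

\begin{proof}
Let $\bar x$ be the point of $[x,x^*]\cap C$ nearest to $x$.
Separating the disjoint convex sets $[x,\bar x)$ and $C$ gives a unit normal $\nn$ at $\bar x$ with $\langle\nn,\bar x\rangle\le\langle\nn,x\rangle$.
For $z=\Pi_Cx$ we get $\langle\nn,\bar x-z\rangle\le\langle\nn,x-z\rangle\le\eta$.
By \eqref{eq:curved}, $\|\bar x-z\|\le\Gamma\eta^{1/p}$.
It remains to add $\|z-x\|\le\eta\le\eta^{1/p}$.
\end{proof}

\begin{lemma}[approximate normals are close to normals]\label{lem:normal}
Let $\nn$ be a unit normal at $z_0\in C$.
Let $\nn'$ be a unit vector with $\langle\nn',z-z_0\rangle\le\eta$ for all $z\in C$.
Then $\|\nn'-\nn\|\le(\Gamma+2)\eta^{1-1/q}$.
\end{lemma}

\begin{proof}
Put $\tau=\eta^{1-1/q}$.
The claim is trivial if $\tau=1$, so let $\tau<1$.
Put $a=\eta/\tau^2$ and $z=\Pi_C(z_0+a\nn')$.
The projection inequality gives
\[
\|z-z_0\|^2\le a\langle\nn',z-z_0\rangle\le a\eta=\eta^{2/q}.
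\]
The vector $v=\nn'-(z-z_0)/a$ is a normal at $z$, and $\|v-\nn'\|\le\tau<1$.
So $v\ne\mathbf 0$, and $v/\|v\|$ is within $2\tau$ of $\nn'$.
By \eqref{eq:smooth}, it is within $\Gamma\tau$ of $\nn$.
\end{proof}

For $\|\nn\|\le1$ and $\Lambda\ge1$, define the \emph{shifted penalty}
\begin{equation}\label{eq:phi}
\phi(x)=\min_{z\in C}\Big\{\langle\nn,x-z\rangle+\frac\Lambda2\|x-z\|^2\Big\}
=\frac\Lambda2\dist\Big(x+\frac\nn\Lambda\,\Big|\,C\Big)^2-\frac{\|\nn\|^2}{2\Lambda}.
\end{equation}
This is the usual augmented Lagrangian term \cite{rock76}.
The second formula shows that $\phi$ is convex, that $\nabla\phi$ is $\Lambda$-Lipschitz, and that one projection evaluates both.
Moreover,
\begin{equation}\label{eq:phi-props}
\phi\le0\text{ on }C,\qquad
\phi\ge-\tfrac12,\qquad
\phi\ge\dist(\cdot|C)-2,\qquad
2\Lambda\phi=\|\nabla\phi\|^2-\|\nn\|^2.
\end{equation}
The third property follows from $r^2/2-r\ge r-2$.

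A point where $\phi$ is small can be far from $C$.
The next lemma shows that the segment leading to it still passes close to $C$.

\begin{lemma}[halving the distance]\label{lem:halve}
Let $0<\dist(x|C)\le\eta$, and define $\phi$ by \eqref{eq:phi} with
\begin{equation}\label{eq:params}
\nn=\frac{x-\Pi_Cx}{\|x-\Pi_Cx\|},\qquad\Lambda=2(\Gamma+2)^2\eta^{1-2/q}.
\end{equation}
If $\phi(\tilde x)\le\eta/8$, then $\OO(\ln(2/\eta))$ projections find $x^+\in[x,\tilde x]$ with $\dist(x^+|C)\le\eta/2$.
\end{lemma}

\begin{proof}
Let $r$ be the distance between $[x,\tilde x]$ and $C$.
We first show that $r\le3\eta/8$, and we may assume that $r>0$.
There is a unit vector $\nn'$ with $\langle\nn',x'-z\rangle\ge r$ for all $x'\in[x,\tilde x]$ and $z\in C$.
In particular, $\langle\nn',z-\Pi_Cx\rangle\le\langle\nn',x-\Pi_Cx\rangle\le\eta$ for all $z\in C$.
Lemma \ref{lem:normal} gives $\|\nn'-\nn\|\le\vartheta:=(\Gamma+2)\eta^{1-1/q}$.

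Let $z$ attain the minimum defining $\phi(\tilde x)$.
Then
\[
r\le\langle\nn',\tilde x-z\rangle\le\langle\nn,\tilde x-z\rangle+\vartheta\|\tilde x-z\|
\underset{(1)}{\le}\phi(\tilde x)+\frac{\vartheta^2}{2\Lambda}\underset{(2)}{\le}\frac{3\eta}8.
\]
Step (1) is Young's inequality, and step (2) uses $\Lambda=2\vartheta^2/\eta$.

By \eqref{eq:phi-props}, the segment has length at most $\Gamma+4$.
Along it, $\dist(\cdot|C)^2$ is convex and differentiable, and one projection gives the derivative.
Bisection on the sign of the derivative finds a point within $\eta/8$ of a minimizer in $\OO(\ln(2/\eta))$ steps.
\end{proof}

\subsection{Choosing the weight of the penalty}\label{ssec:weight}

The weight is found by bisection, as in \cite{xu}.
The version below works with coarse solutions of the penalized problems, and does not need $\phi(x_\nu)$ to be monotone in $\nu$.

\begin{lemma}[search for the weight]\label{lem:weight}
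Let $\MM:\RR^n\to\RR$ be convex, let $\phi$ be given by \eqref{eq:phi}, and let $\eta,e\in(0,1]$ and $\bar\nu>0$.
Suppose that for each $\nu\in[0,\bar\nu]$ a solver returns $x_\nu$ with
\begin{equation}\label{eq:solver}
\MM(x_\nu)+\nu\phi(x_\nu)\le\frac e2+\frac{\nu\eta}{16},
\end{equation}
and that $\phi(x_{\bar\nu})\le\eta/8$.
Then $\OO(\ln(2+\bar\nu/e))$ solver calls and evaluations of $\phi$ produce $\tilde x$ with $\MM(\tilde x)\le e$ and $\phi(\tilde x)\le\eta/8$.
The function $\MM$ is never evaluated.
\end{lemma}

\begin{proof}
If the point returned for $\nu=0$ has $\phi\le\eta/8$, return it.
Otherwise bisect until $0\le\nu_2-\nu_1\le e/2$, keeping $\phi_1>\eta/8\ge\phi_2$, where $\phi_j=\phi(x_{\nu_j})$.
Choose $\theta\in[0,1]$ with $\theta\phi_1+(1-\theta)\phi_2=\eta/8$, and put $\tilde x=\theta x_{\nu_1}+(1-\theta)x_{\nu_2}$.
By convexity, $\phi(\tilde x)\le\eta/8$ and
\begin{align*}
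\MM(\tilde x)&\underset{(1)}{\le}\frac e2+\theta\nu_1\Big(\frac\eta{16}-\phi_1\Big)+(1-\theta)\nu_2\Big(\frac\eta{16}-\phi_2\Big)\\
&=\frac e2-\frac{\nu_1\eta}{16}+(1-\theta)(\nu_2-\nu_1)\Big(\frac\eta{16}-\phi_2\Big)\underset{(2)}{\le}e.
\end{align*}
Step (1) uses \eqref{eq:solver}, and step (2) uses $\phi_2\ge-1/2$.
\end{proof}

\begin{definition}[the halving scheme]\label{def:scheme}
Put $\eta_i=2^{-i}$ and $x^{(0)}=\mathbf 0$, and fix a number of stages $I\ge1$.
\begin{enumerate}
\item In stage $0$, define $\phi$ with $\nn=\mathbf 0$ and $\Lambda=1$.
Obtain $\tilde x^{(0)}$ from Lemma \ref{lem:weight} with $\eta=1$, and put $x^{(1)}=\tilde x^{(0)}$.
\item In stage $i=1,\dots,I-1$, put $x^{(i+1)}=x^{(i)}$ if $x^{(i)}\in C$.
Otherwise define $\phi$ by \eqref{eq:params} with $(x,\eta)=(x^{(i)},\eta_i)$.
Obtain $\tilde x^{(i)}$ from Lemma \ref{lem:weight}, and then $x^{(i+1)}\in[x^{(i)},\tilde x^{(i)}]$ from Lemma \ref{lem:halve}.
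\item Return $\Pi_Cx^{(I)}$.
\end{enumerate}
\end{definition}

In stage $0$ we have $\phi=\frac12\dist(\cdot|C)^2$, so $\dist(x^{(1)}|C)\le1/2$.
By induction, $\dist(x^{(i)}|C)\le\eta_i$ for all $i$.
Every stage has $\Lambda=\OO(\eta_i^{1-2/q})$.

\section{Total oracle complexity of the scheme}\label{sec:total}

It remains to choose $\MM$, $e$, $\bar\nu$ and the solver in Lemma \ref{lem:weight}.
We do this for each of the two problems, and then combine the results with the lower bounds.

\subsection{The full problem}

\begin{theorem}[upper bound for the full problem]\label{thm:upper-full}
Let $\gamma=\max\{\frac12,\frac1q-\frac1p\}$ and $(p,q)\ne(\infty,2)$.
On the class $(p,q,\Gamma)$, a deterministic method finds an $\varepsilon$-solution of \eqref{eq:full} with
\[
\OO\big(\varepsilon^{-\gamma}\ln(1/\varepsilon)\big)\text{ calls to $\nabla f$ and $\Pi_C$},\qquad
\OO\big(\varepsilon^{-\gamma}\ln^2(1/\varepsilon)\big)\text{ calls in total}.
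\]
For $(p,q)=(\infty,2)$, both bounds hold with an extra factor $\ln^{3/2}(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $x^*$ solve \eqref{eq:full}.
On the ball of radius $\Gamma+1$, the function $F$ is Lipschitz with constant $G=3\Gamma^2$.
Let $I$ be the least integer with $G\eta_I\le\varepsilon/2$, and put
\[
S=\sum_{i<I}\eta_i^{1/p},\qquad e_i=\frac{\varepsilon\,\eta_i^{1/p}}{2S},\qquad R_i=(\Gamma+1)\eta_i^{1/p}.
\]

We first describe a stage $i$ in which Lemma \ref{lem:weight} is used.
There is $\bar x\in[x^{(i)},x^*]\cap C$ with $\|\bar x-x^{(i)}\|\le R_i$.
For $i=0$ take $\bar x=x^*$, and for $i\ge1$ use Lemma \ref{lem:enter}.
Put $\MM=F-F(\bar x)$ and $e=e_i$.
The solver is Lemma \ref{lem:iapg} with start $x^{(i)}$, radius $R_i$, and
\[
\hat f=f+\nu\phi,\qquad\hat L=\Gamma+\nu\Lambda,\qquad E=\frac{e_i}2+\frac{\nu\eta_i}{16}.
\]
It does not need to know $\bar x$, and it satisfies \eqref{eq:solver} because $\phi(\bar x)\le0$.

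If $\phi(x_\nu)>\eta_i/8$, then
\[
\frac\nu2\phi(x_\nu)\underset{(1)}{\le}\frac{e_i}2-\MM(x_\nu)
\underset{(2)}{\le}1+G\|x_\nu-\bar x\|
\underset{(3)}{\le}G\big(\Gamma+3+\phi(x_\nu)\big).
\]
Step (1) uses \eqref{eq:solver}, step (2) is the subgradient inequality at $\bar x$, and step (3) uses \eqref{eq:phi-props}.
Hence $\nu\le2G+16G(\Gamma+3)/\eta_i$.
So Lemma \ref{lem:weight} applies with $\bar\nu=20G(\Gamma+3)/\eta_i$.

Next we prove correctness.
We claim that $F(x^{(i)})\le F(x^*)+\sum_{j<i}e_j$ for $i\ge1$.
Stage $0$ gives this for $i=1$.
If it holds for $i$, convexity gives the same bound for $F(\bar x)$.
Since $F(\tilde x^{(i)})\le F(\bar x)+e_i$ and $x^{(i+1)}\in[x^{(i)},\tilde x^{(i)}]$, it holds for $i+1$.
Therefore
\[
F(\Pi_Cx^{(I)})\le F(x^*)+\varepsilon/2+G\eta_I\le F(x^*)+\varepsilon.
\]

Finally we count the calls.
For every $\nu\ge0$ we have $\hat L/E\le2\Gamma/e_i+16\Lambda/\eta_i$.
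So each run of IAPG in stage $i$ has $\OO(N_i)$ outer iterations, where
\[
N_i=\big(S\eta_i^{1/p}/\varepsilon\big)^{1/2}+\eta_i^{1/p-1/q}.
\]
The numbers $1/\eta_i$, $1/e_i$, $\bar\nu$ and $N_i$ are polynomially bounded in $1/\varepsilon$.
Hence a stage has $\OO(\ln(1/\varepsilon))$ runs and $\OO(\ln(1/\varepsilon))$ further projections.
An outer iteration uses one gradient, one projection and $\OO(\ln(1/\varepsilon))$ other calls.

It remains to bound $\sum_iN_i$.
The second terms sum to at most $\sum_i\eta_i^{-\gamma}=\OO(\varepsilon^{-\gamma})$.
If $p<\infty$, then $S=\OO(1)$ and the first terms sum to $\OO(\varepsilon^{-1/2})$.
If $p=\infty$, they sum to $I^{3/2}\varepsilon^{-1/2}$, which is $\OO(\varepsilon^{-\gamma})$ unless $q=2$.
\end{proof}

\subsection{The proximal problem}

\begin{theorem}[upper bound for the proximal problem]\label{thm:upper-prox}
On the class $(p,q,\Gamma)$, a deterministic method solves \eqref{eq:prox} with $\OO(\epsilon^{-(1/q-1/2)}\ln^3(1/\epsilon))$ oracle calls if $q<2$, and with $\OO(\ln^4(1/\epsilon))$ calls if $q=2$.
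\end{theorem}

\begin{proof}
Use the halving scheme with $\MM=\mathbf E$ from \eqref{eq:E} and $e=\epsilon/2$ in every stage.
Fix a stage, with parameters $\eta$, $\nn$ and $\Lambda$, and let $\hat x_\nu$ minimize $\Phi+\nu\phi$.
This function is $\lambda^{-1}$-strongly convex and $\phi\le0$ on $C$, so \eqref{eq:E} gives
\begin{equation}\label{eq:exact}
\mathbf E(\hat x_\nu)+\nu\phi(\hat x_\nu)\le0.
\end{equation}

Since $\mathbf 0\in C$, the point $-\nn/\Lambda$ minimizes $\phi$.
Hence $\Phi(\hat x_\nu)\le\Phi(-\nn/\Lambda)=\OO(1)$.
As $\Phi(x)\ge\frac1{2\Gamma}\|x-y\|^2-\Gamma^2\|x\|$, we get $\|\hat x_\nu\|\le\bar R$ for some $\bar R\ge\Gamma$ depending only on $\Gamma$.
Choose $G\ge1$, depending only on $\Gamma$, such that $\Phi$, $\mathbf E$ and $\phi/\Lambda$ are $G$-Lipschitz on the ball of radius $\bar R+1$.

Put $\bar\nu=4G$.
The optimality condition at $\hat x_{\bar\nu}$ gives $\|\nabla\phi(\hat x_{\bar\nu})\|\le1/4$.
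Either $\|\nn\|=1$, or $\nn=\mathbf 0$ and $\Lambda=\eta=1$.
In both cases the last identity in \eqref{eq:phi-props} gives $\phi(\hat x_{\bar\nu})\le\eta/32$.
Together with \eqref{eq:exact}, this shows that the hypotheses of Lemma \ref{lem:weight} hold for any solver with
\[
\|x_\nu-\hat x_\nu\|\le r:=\frac{\min(e,\eta)}{16G^2\Lambda}.
\]

Such a solver comes from restarting IAPG with $\hat f=\frac1{2\lambda}\|\cdot-y\|^2+\nu\phi$ and $\hat L=\Gamma+\nu\Lambda$.
Suppose the start is within $R$ of $\hat x_\nu$, and apply Lemma \ref{lem:iapg} with $E=R^2/(8\Gamma)$.
It takes $\OO(\sqrt\Lambda)$ outer iterations, and by strong convexity its output is within $R/2$ of $\hat x_\nu$.
Starting from $\mathbf 0$, we need $\lceil\log_2(\bar R/r)\rceil$ runs.

Let $I$ be the least integer with $G\eta_I\le\epsilon/2$.
Convexity gives $\mathbf E(x^{(i)})\le\epsilon/2$ for all $i\ge1$.
Hence $\mathbf E(\Pi_Cx^{(I)})\le\epsilon$, which is \eqref{eq:prox}.
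Stage $i$ costs $\OO(\eta_i^{1/2-1/q}\ln^3(1/\epsilon))$ calls, with one logarithm each for the bisection, the restarts and the inner loop.
Summing over $i<I$ gives both bounds.
\end{proof}

\subsection{The two thresholds}

\begin{corollary}[when the unconstrained exponents survive]\label{cor:threshold}
Let $\Gamma\ge\Gamma_0(p,q)$.
Consider methods that succeed with probability at least $1/2$ on every instance of the class $(p,q,\Gamma)$, in every dimension.
\begin{enumerate}
\item Problem \eqref{eq:full} can be solved with $\OO(\varepsilon^{-1/2}\ln^c(1/\varepsilon))$ calls for some $c$ if and only if $\frac1q-\frac1p\le\frac12$.
\item Problem \eqref{eq:prox} can be solved with $\OO(\ln^c(1/\epsilon))$ calls for some $c$ if and only if $q=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) combines Theorems \ref{thm:lower-full} and \ref{thm:upper-full}.
Item (ii) combines Theorems \ref{thm:lower-prox} and \ref{thm:upper-prox}.
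\end{proof}

\begin{remark}
Suppose that $q<2$ and $\frac1q-\frac1p\le\frac12$.
Then the total complexity of \cite{LW} survives up to logarithms, although no inner loop for $g+\delta_C$ has polylogarithmic cost.
For strongly convex sets, a single proximal step has the same worst-case exponent as the whole problem.
This is why our scheme places the constraint in the smooth part.
\end{remark}

\section{Conclusions and future work}

For $(p,q,\Gamma)$-regular sets accessed by projection, we have found the dimension-free complexity exponents of the constrained problem and of its proximal subproblem.
The exponent $1/2$ of Li and Wang extends to the region $1/q-1/p\le1/2$ and no further.
Three questions are left open.
\begin{enumerate}
\item Which of the logarithmic factors in Section \ref{sec:total} are necessary?
\item We merged all constants into $\Gamma$. What is the optimal joint dependence on the Hoffman constant and on the two constants in Definition \ref{def:regular}?
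\item What is the complexity when $C$ is an intersection of several regular sets, each with its own projection?
\end{enumerate}

\appendix
\section{Intermediate results on powers of the norm}

\begin{fact}[{\cite[Lemma 4]{nes08}}]\label{fact:power}
For $2\le p<\infty$ and all $a,b\in\RR^n$,
\begin{gather*}
\|b\|^p\ge\|a\|^p+p\|a\|^{p-2}\langle a,b-a\rangle+2^{2-p}\|b-a\|^p,\\
\big\langle\|a\|^{p-2}a-\|b\|^{p-2}b,\,a-b\big\rangle\ge2^{2-p}\|a-b\|^p.
\end{gather*}
\end{fact}

\begin{lemma}[H\"older continuity]\label{lem:holder}
For $1<q\le2$, the map $r\mapsto\|r\|^{q-2}r$, extended by $\mathbf 0$ at the origin, is $(q-1)$-H\"older with constant $2^{2-q}$.
\end{lemma}

\begin{proof}
Put $q'=q/(q-1)\ge2$, and let $a,b$ be the images of $r,r'$.
Then $r=\|a\|^{q'-2}a$ and $r'=\|b\|^{q'-2}b$.
The second inequality of Fact \ref{fact:power} gives $\|a-b\|^{q'-1}\le2^{q'-2}\|r-r'\|$.
Raise both sides to the power $q-1$.
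\end{proof}

\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, \emph{First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, SIAM J. Optim., 32 (2022).
\end{thebibliography}

\end{document}
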